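\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rev}{\mathit{rev}}
\newcommand{\rgt}{\mathit{rgt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\bs}{\mathsf{base}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\ft}{\mathsf{flat}}
\newcommand{\fx}{\mathsf{flex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{How Small Must Regret Be?\\ Expected versus Worst-Case Incentives in Learned Auctions}
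\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RegretNet and its successors accept small expected ex post regret as evidence that a learned auction is nearly truthful. We ask how small this regret must be to guarantee that the auction's revenue is attainable, up to $\delta$, by some auction in which no misreport ever gains more than $\delta$. Consider two independent bidders whose values are at most one in total and may be correlated across $m$ items, and let $\delta$ be sufficiently small. In the worst case over priors, the answer is $\delta^{\Theta(m)}$ for additive valuations. For fixed $\delta$ it is $\exp(-\Theta(2^m/\sqrt m))$ for monotone combinatorial valuations, and $\Theta(1/K)$ for bidders with $K$ types. The additive counterexample uses one prior for all $\delta$ and can be realized by a small RegretNet. We also give an example with two i.i.d.\ additive bidders and many items in which exponentially small regret buys $2\%$ more revenue than any dominant-strategy auction earns.
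\end{abstract}

\section{Introduction}

Machine learning has become a standard way to look for good multi-item auctions. In the RegretNet approach of \citet{DFNPR}, a neural network represents the allocation and payment rules and is trained for revenue. Dominant-strategy incentive compatibility (DSIC) enters through the \emph{expected ex post regret} \citep{DFJLLP}. This is a bidder's gain from her best misreport, averaged over the valuations of all bidders. The result of training is reported as a revenue together with a small regret.

Averaging is what makes the approach practical. The linear program for the optimal auction has constraints at every valuation profile, whereas an average can be estimated from samples. \citet{DFNPR} prove generalization bounds to this effect. They also note that under a prior with full support, zero expected regret amounts to DSIC outside a null set.

A trained network has small regret rather than zero regret, and it may be quite manipulable at rare profiles. One would hope that these profiles can be patched at little cost, so that the reported revenue is close to that of an auction with good incentives everywhere. For a single bidder this is so. By an argument attributed to Nisan \citep{BBHM}, revenue $P$ and expected regret $R$ can be converted into truthful revenue $(\sqrt P-\sqrt R)^2$, whatever the number of items. \citet{RJW} conjecture the same for several bidders, and they base a training objective on this formula.

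\subsection{Our Contribution}

We determine how far a guarantee of this kind can go. We ask for much less than exact DSIC. Call an auction \emph{$\delta$-repairable} if some individually rational auction, of any form, has \emph{worst-case} regret at most $\delta$ and earns at most $\delta$ less. The \emph{safe regret level} $\eps^*(\delta)$ of a class of priors is the threshold below which expected regret always implies $\delta$-repairability.

Our main result, Theorem~\ref{thm:main}, gives the following bounds. They are for two independent bidders, all bundle values in $[0,1]$, and $\delta\le 1/800$. Values may be correlated across items, and $c,C$ are absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Valuations & $\eps^*(\delta)$ is at least & $\eps^*(\delta)$ is at most\\
\hline
Additive, $m\ge4$ items & $(\delta/30)^{m+3}$ & $(C\delta)^{(m-1)/2}$\\
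Monotone combinatorial, $m\ge5$ items & $\exp\big(-C2^m/(\delta\sqrt m)\big)$ & $\exp\big(-c2^m/\sqrt m\big)$\\
At most $K\ge2$ types per bidder & $\delta^3/(432K)$ & $5\delta/K$\\
\hline
\end{tabular}
\end{center}
In each row, the safe level is governed by the number of distinguishable types of one bidder. So the dimension that makes the linear program large also dictates how precisely regret must be driven to zero.

The right column is the main contribution. It rests on profiles at which both bidders can claim a rent, and the items do not suffice to deliver both rents without attracting other types. Such profiles can be extremely rare and still occur against a constant fraction of each bidder's types. A bidder's menu depends only on her rival's bid, so fixing them means changing menus that are in frequent use.

For additive bidders we obtain more than the table shows. For each $m\ge4$ there is a \emph{single} prior, whose optimal revenue we compute exactly, under which every small regret $\eps$ buys extra revenue $\Omega(\eps^{2/(m-1)})$ (Corollary~\ref{cor:fixed}). A RegretNet with one hidden layer and $O(m^2\log(1/\delta))$ nodes realizes this example (Theorem~\ref{thm:net}). In a second example, the two bidders are i.i.d., and each bidder's item values are i.i.d.\ given one hidden bit. For large $m$, regret $e^{-\Omega(m)}$ then buys $2\%$ more than the optimal DSIC revenue (Theorem~\ref{thm:iid}). As a by-product, the conjecture of \citet{RJW} is false.

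\subsection{Discussion}

The generalization bound of \citet[Theorem 2.2]{DFNPR} relates empirical revenue and regret to their expectations, using polynomially many samples for networks of polynomial size. Our results limit what can be added to it. For two additive bidders and arbitrary independent priors, no bound of the form $\mathrm{poly}(m)\,\eps^{a}$ with a fixed $a>0$ controls the revenue that expected regret $\eps$ can buy. This remains true when the benchmark may have a small constant worst-case regret. More data or a better search for misreports would not help, because the true regret in our examples is tiny.

We do not claim that the experimental revenues in \citet{DFNPR} are overstated. Their multi-bidder additive experiments have at most ten items and independent item values, while our examples use correlation across items. Nor do we show that gradient descent finds our auctions. The results concern what a revenue figure and a regret figure can certify by themselves.

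\subsection{Further Related Work}

The closest earlier results convert approximate incentives into exact ones. For one bidder there is the square-root bound above, and \citet{BBC} give finer rates for a single item. For several bidders, approximately Bayesian incentive compatible (BIC) mechanisms can be made exactly BIC at a square-root cost \citep{DW,COVZ}. \citet{CFPS} start from expected ex post regret, as we do, and prove both transformations and lower bounds. Their target is a BIC mechanism that preserves welfare, and their lower bounds depend on that requirement. Ours place no restriction on the repaired auction beyond individual rationality and worst-case regret.

BIC auctions can earn strictly more than DSIC auctions \citep{Yao17}, even for uniform values \citep{Yin}. These separations do not give auctions whose expected ex post regret is negligible compared with the revenue gap.

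Within differentiable economics, \citet{CCGD} certify regret at given profiles, and \citet{YZWW} show that regret can be badly underestimated. \citet{WJP} obtain exact DSIC by adjusting the prices of learned menus, and \citet{JPW} compute dual upper bounds on DSIC revenue. Our results give a reason to want guarantees of these last two kinds even when regret is measured exactly.

Several of our tools are standard. The revenue bounds are weighted sums of incentive constraints, in the spirit of the flows of \citet{CDW}. The auction in Section~\ref{sec:iid} uses second prices with entry fees, as in \citet{Yao15}. The left column of the table adapts the rounding and resampling of types in \citet{GW} and \citet{BCD}. It also uses the familiar device of excluding the rivals of a bidder who makes an unexpected report; see \citet{LF} on extending mechanisms to new types.

\subsection{Organization}

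Section~\ref{sec:cert} sets up the problem and states the main bounds. Section~\ref{sec:constructions} gives the three constructions, and Section~\ref{sec:net} implements the first of them in RegretNet. Section~\ref{sec:conclusion} concludes. Proofs not given in the body are in Appendix~\ref{app:proofs}.

\section{Expected Regret as a Certificate}\label{sec:cert}

\subsection{Preliminaries}

There are $n$ bidders and a set $M$ of $m$ items. Bidder $i$ has a valuation $v_i:2^M\to\R_{\ge0}$ with $v_i(\emptyset)=0$, also called her \emph{type}. Types are drawn independently from priors $F_i$ with supports $V_i$. We write $F$ for the product prior and $V=\prod_iV_i$. A valuation is \emph{normalized} if $v_i(S)\le1$ for all $S$, \emph{monotone} if $v_i(S)\le v_i(T)$ whenever $S\subseteq T$, and \emph{additive} if $v_i(S)=\sum_{j\in S}v_i(\{j\})$.

An auction $(g,p)$ maps each bid profile $b\in V$ to a lottery $g(b)$ over tuples of disjoint bundles, and to expected payments $p_i(b)\ge0$. All rules are measurable. Set functions are extended to lotteries by taking expectations, and utility is $u_i(v_i;b)=v_i(g_i(b))-p_i(b)$. We write $U_i(v)=u_i(v_i;v)$ for the utility of truthful bidding. The auction is \emph{individually rational} (IR) if $U_i(v)\ge0$ for all $i$ and $v$. Its revenue is $\rev=\E_{v\sim F}[\sum_ip_i(v)]$.

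The \emph{ex post regret} of bidder $i$ at $v$, and its expectation, are
\[
r_i(v)=\sup_{v_i'\in V_i}u_i\big(v_i;(v_i',v_{-i})\big)-U_i(v),
\qquad
\rgt_i=\E_{v\sim F}[r_i(v)].
\]
The auction is \emph{$\gamma$-DSIC} if $r_i(v)\le\gamma$ for all $i$ and all $v\in V$, and DSIC if this holds with $\gamma=0$. Let $\OPT$ be the supremum of revenue over IR and DSIC auctions.

Restricting bids to $V_i$ makes our upper bounds on revenue stronger. It does not help our low-regret auctions. An IR auction can give nothing to, and charge nothing to, anyone when a bid falls outside $V$, and this leaves its regret on $V$ unchanged.

\subsection{Formulation as a Repair Problem}

\begin{definition}
An auction with revenue $\rev$ is \emph{$\delta$-repairable} under $F$ if some IR and $\delta$-DSIC auction has revenue at least $\rev-\delta$ under $F$. The \emph{safe regret level} $\eps^*(\delta)$ of a class of priors is the supremum of all $\eps$ with the following property: under every prior in the class, every IR auction with $\max_i\rgt_i\le\eps$ is $\delta$-repairable.
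\end{definition}

The repaired auction may depend on $F$ in any way and need not resemble the original. An auction that is not $\delta$-repairable earns at least $\OPT+\delta$.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for two independent bidders with normalized valuations and all $0<\delta\le1/800$.
\begin{enumerate}[label=(\alph*)]
\item For additive valuations on $m\ge4$ items,
\[(\delta/30)^{m+3}\le\eps^*(\delta)\le(C\delta)^{(m-1)/2}.\]
\item For monotone valuations on $m\ge5$ items,
\[\exp\big(-C2^m/(\delta\sqrt m)\big)\le\eps^*(\delta)\le\exp\big(-c2^m/\sqrt m\big).\]
\item For priors with at most $K\ge2$ types per bidder, on any number of items,
\[\delta^3/(432K)\le\eps^*(\delta)\le5\delta/K.\]
This upper bound holds already for additive valuations on at most $2K$ items.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:main} for the proof. The upper bounds come from Section~\ref{sec:constructions}. The lower bounds come from the following statement, which holds for any number of bidders.

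\begin{thm}\label{thm:repair}
Consider $n$ independent bidders with normalized valuations, and let $\beta\in(0,1]$. Suppose that each $V_i$ can be partitioned into at most $K$ measurable cells such that $\max_S|v_i(S)-v_i'(S)|\le\beta$ whenever $v_i$ and $v_i'$ share a cell. If an IR auction has revenue $\rev$ and $\max_i\rgt_i\le\beta^3/(nK)$, then some IR and $4\beta$-DSIC auction has revenue at least $\rev-3n\beta$.
\end{thm}

The proof is in Appendix~\ref{app:repair}.

\subsection{A Two-Bidder Inequality}

All of our revenue bounds use the same inequality. For set functions $f_1,f_2$, which may take negative values, let $W(f_1,f_2)$ be the maximum of $f_1(S_1)+f_2(S_2)$ over disjoint bundles $S_1,S_2$.

\begin{lem}\label{lem:key}
In a $\gamma$-DSIC auction with two bidders, all types $v_i,v_i',v_i^\circ\in V_i$ satisfy
\begin{align*}
U_1(v_1',v_2)+U_2(v_1,v_2')\ \ge\ &\ U_1(v_1^\circ,v_2)+(v_1-v_1^\circ)\big(g_1(v_1^\circ,v_2)\big)\\
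&+U_2(v_1,v_2^\circ)+(v_2-v_2^\circ)\big(g_2(v_1,v_2^\circ)\big)\\
&-W(v_1-v_1',\,v_2-v_2')-4\gamma.
\end{align*}
\end{lem}

\begin{proof}
Let $v=(v_1,v_2)$. Against $v_{-i}$, type $v_i$ can report $v_i^\circ$, and type $v_i'$ can report $v_i$. Hence
\begin{align*}
U_i(v)&\ge U_i(v_i^\circ,v_{-i})+(v_i-v_i^\circ)\big(g_i(v_i^\circ,v_{-i})\big)-\gamma,\\
U_i(v_i',v_{-i})&\ge U_i(v)-(v_i-v_i')\big(g_i(v)\big)-\gamma.
\end{align*}
Add these for $i=1,2$. Since $g(v)$ is feasible, $\sum_i(v_i-v_i')(g_i(v))\le W(v_1-v_1',v_2-v_2')$.
\end{proof}

The outcome at $(v_1,v_2)$ does not appear in the conclusion. We will draw this profile from a set of tiny probability, in such a way that the four profiles that do appear are typical.

\section{Auctions that Cannot Be Repaired}\label{sec:constructions}

We describe each setting in convenient units and normalize afterwards.

\subsection{Additive Valuations}\label{sec:additive}

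There is a special item $0$, and there are $d=m-1$ \emph{regular} items. For $x,y\in\R^d$ put $\ip xy=\frac1d\sum_jx_jy_j$ and $\|x\|^2=\ip xx$. A scalar in place of a vector denotes a constant vector. We write $(a;x)$ for the additive valuation with value $a$ for item $0$ and value $x_j/d$ for regular item $j$.

A \emph{label distribution} is a distribution $\nu$ supported on
\[
\big\{s\in[-\tfrac12,\tfrac12]^d:\ \ip s1=0,\ \|s\|^2=\rho\big\}
\]
for some $\rho\in(0,\frac14]$. Put $\alpha=1-\rho$ and $z_s=2-s$. The coordinates of $z_s$ lie in $[\frac32,\frac52]$, and $\ip{z_s}1=2$.

\begin{enumerate}[label=\Alph*.,ref=\Alph*]
\item\label{set:A} Two additive bidders, with independent labels $s,t\sim\nu$. Bidder 1 has type $\lo=(\alpha;3)$ or $\hi_s=(2\alpha;3-z_s)$, each with probability $\frac12$. Bidder 2 has type $\bs=(0;3)$ with probability $\frac34$ and type $\tp_t=(0;3+z_t)$ with probability $\frac14$.
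\end{enumerate}

The seller would like to sell item $0$ to both kinds of bidder 1 at full value. To keep the high types away from the cheaper offer, he bundles it with regular items, which they value less than $\lo$ does. Taking these items from $\tp_t$ is costly, so he favors the ones that $\tp_t$ values least.

For $\eta\in[0,\frac12]$ let $y_t=(1-\eta)(\frac12+t)\in[0,1]^d$. The auction $\mathcal A_\eta$ always gives item $0$ to bidder 1, and is otherwise as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Bids & Regular items to 1 & Regular items to 2 & $p_1$ & $p_2$\\
\hline
$(\lo,\bs)$ & $1$ & $0$ & $\alpha+3$ & $0$\\
$(\lo,\tp_t)$ & $y_t$ & $1-y_t$ & $\alpha+\ip3{y_t}$ & $\ip{3+z_t}{1-y_t}$\\
$(\hi_s,\text{any})$ & $0$ & $1$ & $2\alpha$ & $3$\\
\hline
\end{tabular}
\end{center}
Raising $\eta$ weakens the deterrent. This saves money against every $\tp_t$, but it attracts $\hi_s$ only if $s$ is close to $t$.

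\begin{thm}\label{thm:A}
In Setting~\ref{set:A}, with any label distribution, $\OPT=(11\alpha+26)/8$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Every IR and $\gamma$-DSIC auction has revenue at most $\OPT+5\gamma/8$.
\item The auction $\mathcal A_\eta$ is IR and has revenue $\OPT+\eta\alpha/8$. Its ex post regret is zero, except that
\[
r_1(\hi_s,\tp_t)=\Big(\eta\alpha-\frac{1-\eta}2\|s-t\|^2\Big)^+.
\]
This is at most $\eta$, and it is zero unless $\|s-t\|<2\sqrt\eta$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:A}. It remains to choose labels that are rarely close to each other.

\begin{lem}\label{lem:labels}
For every $d\ge3$ there is a label distribution $\nu_d$, supported in $[-0.48,0.48]^d$, such that independent $s,t\sim\nu_d$ satisfy $\PP(\|s-t\|\le r)\le(8000\,r)^{d-2}$ for all $r>0$.
\end{lem}

See Appendix~\ref{app:labels} for the proof. Let $F^{(m)}$ be the prior of Setting~\ref{set:A} with $\nu=\nu_{m-1}$ and all values divided by $5$. These valuations are normalized. We have not tried to optimize the constant $C_0=160000^2$ in the next statement.

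\begin{cor}\label{cor:fixed}
Let $m\ge4$ and $0<\delta\le1/800$. Under $F^{(m)}$ there is an IR auction that earns at least $\OPT+15\delta/8$ and is not $\delta$-repairable. Its ex post regret is zero except with probability at most $(C_0\delta)^{(m-3)/2}$, and $\rgt_1+\rgt_2\le(C_0\delta)^{(m-1)/2}$.
\end{cor}

\begin{proof}
Take $\mathcal A_\eta$ with $\eta=100\delta$ and divide payments by $5$. Since $\alpha\ge\frac34$, its revenue exceeds $\OPT$ by $\eta\alpha/40\ge15\delta/8$. By Theorem~\ref{thm:A}(a), which is invariant under scaling, a $\delta$-repairable auction earns at most $\OPT+13\delta/8$. The regret is at most $20\delta$, and it is zero unless $\|s-t\|<20\sqrt\delta$. Now apply Lemma~\ref{lem:labels}.
\end{proof}

Thus, under one fixed prior, regret $\eps$ buys extra revenue $\Omega(\eps^{2/(m-1)})$ as $\eps\to0$. From six items on, this exceeds every constant multiple of $\sqrt\eps$.

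\subsection{Identically Distributed Bidders}\label{sec:iid}

Neither asymmetry between the bidders nor a curved type space is needed for an exponential separation. Let $\mu$ give probabilities $\frac14,\frac5{12},\frac13$ to the values $0,1,3$. Its mean is $\ell=\frac{17}{12}$.

\begin{enumerate}[label=\Alph*.,ref=\Alph*,start=2]
\item\label{set:B} Two i.i.d.\ additive bidders and $m$ items. With probability $\frac38$ a bidder has type $\ft$, with value $\ell$ for every item. Otherwise her item values are independent draws from $\mu$.
\end{enumerate}

\begin{thm}\label{thm:iid}
In Setting~\ref{set:B}, every IR and $\gamma$-DSIC auction has revenue at most $1.871m+2\gamma$. There is an absolute constant $c>0$ such that, for all sufficiently large $m$, some IR auction has revenue at least $1.909m$ and $\rgt_1+\rgt_2\le e^{-cm}$.
\end{thm}

The proof is in Appendix~\ref{app:iid}. The low-regret auction extracts nearly the whole surplus, which is about $1.911m$. It earns more than $1.02\cdot\OPT$, and any IR auction that matches it has worst-case regret at least $0.019m$. This setting lies within the i.i.d.\ model of \citet{RJW}, where their conjecture would give $\OPT\ge1.909m-o(1)$.

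\subsection{Combinatorial Valuations}\label{sec:comb}

With combinatorial valuations, a label can be a set of bundles, and close labels become doubly exponentially rare.

Let $m\ge5$. A \emph{split} is an allocation $(S,M\setminus S)$ with $|S|=\lfloor m/2\rfloor$. A bidder \emph{wants} a family of splits \emph{at value $h$} if her value for a bundle is $h$ when it contains her side of a split in the family, and zero otherwise. Such valuations are monotone. Put
\[
D=4\left\lfloor\frac{\binom m{\lfloor m/2\rfloor}-2}8\right\rfloor=\Theta(2^m/\sqrt m).
\]
Fix disjoint families $\mathcal S_1,\mathcal S_2$ of $D$ splits each, and two further splits $\sigma_{\lo}$ and $\sigma_{\hi}$. In this subsection a label is a set $s\subseteq\mathcal S_1\cup\mathcal S_2$ with exactly $D/4$ splits in each family.

\begin{enumerate}[label=\Alph*.,ref=\Alph*,start=3]
\item\label{set:C} Two independent bidders. With probability $\frac12$, bidder $i$ has type $\lo$ and wants $\mathcal S_i\cup\{\sigma_{\lo}\}$ at value $1$. With probability $\frac14$, she has type $\fx$ and wants $\mathcal S_{3-i}\cup\{\sigma_{\hi}\}$ at value $3$. With probability $\frac14$, she has type $\hi_s$ for a uniformly random label $s$, and wants $s\cup\{\sigma_{\hi}\}$ at value $3$.
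\end{enumerate}

\begin{thm}\label{thm:comb}
In Setting~\ref{set:C}, every IR and $\gamma$-DSIC auction has revenue at most $4-\frac1{16}+\frac\gamma4$. Some IR auction has revenue $4$ and $\max_i\rgt_i\le e^{-D/288}$.
\end{thm}

The proof is in Appendix~\ref{app:comb}. The low-regret auction uses lotteries over splits, so it does not rely on fractional allocations that lack an integer decomposition.

\section{Realizing the Example in RegretNet}\label{sec:net}

One might hope that a small network cannot represent auctions like these. For Setting~\ref{set:A} it can.

Recall the RegretNet architecture for additive bidders. It has two feed-forward components with tanh hidden nodes. For each item, the first computes a score for each bidder and a dummy score, and a softmax turns these into allocation probabilities. The second computes a sigmoid for each bidder, which is the fraction of her reported value that she pays. Every such auction is IR.

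\begin{thm}\label{thm:net}
Let $m\ge4$ and $0<\delta\le1/800$. There is a RegretNet, with one hidden layer in each component and $O(m^2\log(1/\delta))$ hidden nodes, that is not $\delta$-repairable under $F^{(m)}$ and has $\max_i\rgt_i\le(2C_0\delta)^{(m-1)/2}$. Here misreports range over the supports $V_i$, and the weights and biases are unrestricted.
\end{thm}

The proof is in Appendix~\ref{app:net}.

Samples also give no warning. By Corollary~\ref{cor:fixed}, the auction that this network approximates has empirical regret exactly zero on $L$ sampled profiles, with probability at least $1-L(C_0\delta)^{(m-3)/2}$. Reporting high quantiles of its regret, in addition to the mean, would not reveal the problem either.

\section{Conclusion}\label{sec:conclusion}

For two bidders with correlated item values, expected ex post regret certifies revenue only when it is extremely small. In the worst case it must be exponentially small in the number of items for additive valuations, and doubly exponentially small for monotone ones. Regret of these orders is also sufficient, if the repaired auction may have a small worst-case regret.

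Our bounds leave three questions. For additive valuations, the exponent of $\delta$ is determined only up to a factor of about two. Theorem~\ref{thm:repair} applies to unit-demand bidders, but we have no matching example for them. Finally, we do not know whether independence across items makes an inverse polynomial regret safe. A positive answer would cover the multi-bidder additive benchmarks of \citet{DFNPR}.

\appendix

\section{Omitted Proofs}\label{app:proofs}

At every profile, total payment equals welfare minus total utility. In an IR auction it is therefore at most welfare.

We also use the inequality of \citet{Hoeffding}. The average of $k$ independent variables with values in $[0,1]$ exceeds its mean by $x$ or more with probability at most $e^{-2kx^2}$. The same bound holds for $k$ draws without replacement from a finite population of numbers in $[0,1]$.

\subsection{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

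Call a cell of $V_i$ \emph{heavy} if its probability is at least $\beta/(nK)$, and \emph{light} otherwise. For a profile $c=(c_1,\dots,c_n)$ of heavy cells, draw $s$ from $F$ conditioned on $c$. Let $\bar g(c)$ be the resulting distribution of $g(s)$, and let $\bar p_i(c)=\E[p_i(s)]$ and $\bar r_i(c)=\E[r_i(s)]$. By IR, $0\le\bar p_i(c)\le1$.

Call $c_{-i}$ \emph{clean} if all of its cells are heavy and $\bar r_i(c_i,c_{-i})\le\beta$ for every heavy $c_i$. For clean $c_{-i}$, the menu of bidder $i$ consists of the null option (no items and no payment) and one option for each heavy cell $c_i$. This option has lottery $\bar g_i(c)$ and price $(\bar p_i(c)-\beta)^+$.

When the bids lie in the cells $c$, the new auction treats bidder $i$ as follows.
\begin{itemize}
\item If $c_{-i}$ is not clean, she gets the null option.
\item If $c_{-i}$ is clean and $c_i$ is heavy, she gets the option of $c_i$.
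\item If $c_{-i}$ is clean and $c_i$ is light, she gets the option in her menu that is best for her bid, with ties broken in a fixed order.
\end{itemize}

\paragraph{Feasibility.} If all cells are heavy, draw an allocation from $\bar g(c)$ and discard the bundles of the bidders who get the null option. If some $c_i$ is light, no bidder other than $i$ receives anything.

\paragraph{Incentives.} Bidder $i$ cannot affect whether $c_{-i}$ is clean. In the first and third cases she therefore has nonnegative utility and no regret.

In the second case let $v_i\in c_i$. Then $v_i(\bar g_i(c))\ge\E[s_i(g_i(s))]-\beta\ge\bar p_i(c)-\beta$, and also $v_i(\bar g_i(c))\ge0$. So her utility is nonnegative, and the null option is no better.

Now let $c'=(c_i',c_{-i})$ with $c_i'$ heavy. Draw $s_i'$ from $F_i$ conditioned on $c_i'$, independently of $s$. Because the bidders are independent, $(s_i',s_{-i})$ is distributed as $F$ conditioned on $c'$. Hence
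\begin{align*}
v_i(\bar g_i(c'))-\bar p_i(c')
&\le\E\big[u_i(s_i;(s_i',s_{-i}))\big]+\beta\\
&\le\E[U_i(s)]+\bar r_i(c)+\beta
\ \le\ v_i(\bar g_i(c))-\bar p_i(c)+3\beta.
\end{align*}
Every price was lowered by an amount in $[0,\beta]$, so her regret is at most $4\beta$.

\paragraph{Revenue.} The probability that some bidder is in a light cell is at most $\beta$. If $c_{-i}$ consists of heavy cells but is not clean, it contributes at least $\PP(c_{-i})\,\beta^2/(nK)$ to $\rgt_i$. So these $c_{-i}$ have total probability at most $\beta$. On each of these two events we lose a payment of at most one from bidder $i$. On every other cell profile her expected payment falls by at most $\beta$. The total loss is at most $3n\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:A}}\label{app:A}

The four kinds of profiles $(\lo,\bs)$, $(\lo,\tp)$, $(\hi,\bs)$, $(\hi,\tp)$ have probabilities $\frac38,\frac18,\frac38,\frac18$. Put
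\[
R_0=\tfrac38(\alpha+3)+\tfrac18\cdot5+\tfrac12(2\alpha+3)=\frac{11\alpha+26}8.
\]
We prove (a) and (b) with $R_0$ in place of $\OPT$. The cases $\gamma=0$ and $\eta=0$ then give $\OPT=R_0$.

\paragraph{Part (a).} Fix an IR and $\gamma$-DSIC auction.

At $(\lo,\tp_t)$, let bidder 1 receive item $0$ with probability $x_0(t)$ and the regular items with probabilities $x(t)\in[0,1]^d$. At $(\hi_s,\bs)$, let bidder 2 receive the regular items with probabilities $1-k(s)\in[0,1]^d$. Define
\[
G(t)=\alpha x_0(t)-\ip{z_t}{x(t)},\qquad \Lambda(s)=\ip{z_s}{k(s)}.
\]
By feasibility, welfare is at most
\begin{align*}
&\alpha+3 &&\text{at }(\lo,\bs),\\
&\alpha x_0(t)+\ip3{x(t)}+\ip{3+z_t}{1-x(t)}=5+G(t) &&\text{at }(\lo,\tp_t),\\
&2\alpha+\ip{3-z_s}{k(s)}+\ip3{1-k(s)}=2\alpha+3-\Lambda(s) &&\text{at }(\hi_s,\bs),\\
&2\alpha+5 &&\text{at }(\hi_s,\tp_t).
\end{align*}

Next we bound both utilities at $(\hi_s,\tp_t)$ from below. Bidder 2 can report $\bs$. Using IR for $\bs$, and $z_t\le2z_s$ coordinatewise, we get
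\begin{equation}\label{eq:U2}
U_2(\hi_s,\tp_t)\ge\ip{z_t}{1-k(s)}-\gamma\ge2-2\Lambda(s)-\gamma.
\end{equation}

For bidder 1, apply Lemma~\ref{lem:key} at the profile whose two labels coincide:
\[
(v_1,v_2)=(\hi_t,\tp_t),\qquad v_1'=\hi_s,\qquad v_1^\circ=\lo,\qquad v_2'=v_2^\circ=\bs.
\]
Since $\hi_t-\lo=(\alpha;-z_t)$ and $\tp_t-\bs=(0;z_t)$,
\[
(\hi_t-\lo)\big(g_1(\lo,\tp_t)\big)=G(t),\qquad
(\tp_t-\bs)\big(g_2(\hi_t,\bs)\big)=2-\Lambda(t).
\]
Also $\hi_t-\hi_s=(0;t-s)$, and $t-s\le1\le z_t$ coordinatewise. So the $W$ term equals $\ip{z_t}1=2$. The term $U_2(\hi_t,\bs)$ appears on both sides, and $U_1(\lo,\tp_t)\ge0$. We obtain
\begin{equation}\label{eq:U1}
U_1(\hi_s,\tp_t)\ge G(t)-\Lambda(t)-4\gamma.
\end{equation}

Let $\bar G$ and $\bar\Lambda$ be the means of $G$ and $\Lambda$ under $\nu$. Subtracting \eqref{eq:U2} and \eqref{eq:U1} from the last welfare bound and averaging gives
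\[
\rev\le\tfrac38(\alpha+3)+\tfrac18(5+\bar G)+\tfrac38(2\alpha+3-\bar\Lambda)+\tfrac18(2\alpha+3+3\bar\Lambda-\bar G+5\gamma)=R_0+\tfrac58\gamma.
\]

\paragraph{Part (b).} All labels satisfy $\ip s1=0$ and $\ip st=\rho-\frac12\|s-t\|^2$. Therefore
\begin{equation}\label{eq:zy}
\ip{z_s}{y_t}=(1-\eta)\big(1-\ip st\big)=(1-\eta)\big(\alpha+\tfrac12\|s-t\|^2\big).
\end{equation}
The payments at $(\lo,\tp_t)$ add up to $\alpha+5-\ip{z_t}{y_t}=5+\eta\alpha$. So the revenue is $R_0+\eta\alpha/8$. All truthful utilities are zero, except that $U_2(\hi_s,\tp_t)=2$. Hence the auction is IR.

Against $\hi_s$, the outcome for bidder 2 does not depend on her bid. Against $\lo$, reporting $\bs$ gives her zero. Reporting $\tp_t$ gives type $\bs$ utility $-\ip{z_t}{1-y_t}\le0$. By \eqref{eq:zy}, it gives type $\tp_s$ utility
\[
\ip{z_s-z_t}{1-y_t}=-\tfrac{1-\eta}2\|s-t\|^2\le0.
\]
So bidder 2 has no regret.

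If bidder 1 reports a high type, her utility is $-\alpha$ when her type is $\lo$ and zero otherwise. If type $\hi_s$ reports $\lo$, her utility is $\alpha-2<0$ against $\bs$, and $\alpha-\ip{z_s}{y_t}$ against $\tp_t$. With \eqref{eq:zy}, this gives the stated formula. The last assertion follows from $\alpha\le1$ and $\eta\le\frac12$. \qed

\subsection{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

Draw $w$ uniformly from the box $[1,2]^{\lfloor d/2\rfloor}\times[-2,-1]^{\lceil d/2\rceil}$, which has volume one. Put $\tilde w=w-\ip w1$. Then $|\tilde w_j|\le4$ and $\|\tilde w\|\le\|w\|\le2$. Moreover,
\[
\|\tilde w\|^2=\frac1{d^2}\sum_{j<k}(w_j-w_k)^2\ge\frac{4\lfloor d/2\rfloor\lceil d/2\rceil}{d^2}\ge\frac89.
\]
Let $\nu_d$ be the distribution of $s=\tilde w/(9\|\tilde w\|)$. Then $\ip s1=0$, $\|s\|^2=1/81$, and $|s_j|\le4/\sqrt{72}<0.48$.

Fix a label $t$. If $\|s-t\|\le r$, then $\big\|w-\ip w1-9\|\tilde w\|\,t\big\|\le18r$. So $w$ is within Euclidean distance $18r\sqrt d$ of the plane spanned by $1$ and $t$. Its projection onto that plane has Euclidean length at most $2\sqrt d$.

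A Euclidean ball of radius $R$ in dimension $k$ has volume at most $(2\pi e/k)^{k/2}R^k$. The set of such $w$ therefore has volume at most
\[
4\pi d\,\Big(\frac{2\pi e}{d-2}\Big)^{(d-2)/2}\big(18r\sqrt d\big)^{d-2}
\le4\pi e\,d\,\big(18\sqrt{2\pi e}\;r\big)^{d-2}
\le35d\,(75r)^{d-2},
\]
where we used $(d/(d-2))^{(d-2)/2}\le e$. Finally, $35d\le105^{d-2}$ for $d\ge3$, and $105\cdot75<8000$. \qed

\subsection{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

The probabilities that both bidders, exactly one bidder, or neither bidder is flat are $\frac9{64},\frac{30}{64},\frac{25}{64}$. In these cases the expected highest value for an item is $\frac{204}{144},\frac{280}{144},\frac{295}{144}$, respectively. The expected optimal welfare is therefore $\frac{17611}{9216}m>1.9109m$.

\subsubsection{The Bound for $\gamma$-DSIC Auctions}

We first define a distribution of four numbers $(a,b,a',b')$. Each of the following rows has probability $\theta=\frac5{48}$.
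\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(a,b)$ & $(a',b)$ & $(a,b')$ & $\max\{a-a',\,b-b',\,0\}$\\
\hline
$(1,1)$ & $(0,1)$ & $(1,0)$ & $1$\\
$(3,0)$ & $(1,0)$ & $(3,3)$ & $2$\\
$(0,3)$ & $(3,3)$ & $(0,1)$ & $2$\\
\hline
\end{tabular}
\end{center}
In all other cases $a'=a$ and $b'=b$. There, $(a,b)$ follows what remains of $\mu\times\mu$ after removing mass $\theta$ from each of $(0,1)$, $(1,0)$ and $(3,3)$. This is possible because these points have masses $\frac5{48},\frac5{48},\frac19$.

Both $(a',b)$ and $(a,b')$ have distribution $\mu\times\mu$. In particular $\E[a'\mid b]=\ell$, so $\phi(b):=\E[a-\ell\mid b]$ equals $\E[a-a'\mid b]$. From the table,
\[
\phi(0)=\tfrac56,\qquad\phi(1)=\tfrac14,\qquad\phi(3)=-\tfrac{15}{16}.
\]
By symmetry, $\E[b-\ell\mid a]=\phi(a)$. The quantity in the last column has mean $5\theta=\frac{75}{144}$.

Now draw such a quadruple independently for each item, and regard $a,b,a',b'$ as additive types. Apply Lemma~\ref{lem:key} with $(v_1,v_2)=(a,b)$, $(v_1',v_2')=(a',b')$, and $v_1^\circ=v_2^\circ=\ft$. Take expectations and use IR. Since the items are independent, the conditional mean of $a_j-\ell$ given the whole vector $b$ is $\phi(b_j)$. Thus the expected total utility, given that neither bidder is flat, is at least
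\[
\E\sum_j\phi(b_j)\,g_{1j}(\ft,b)+\E\sum_j\phi(a_j)\,g_{2j}(a,\ft)-\tfrac{75}{144}m-4\gamma,
\]
where $g_{ij}$ is the probability that bidder $i$ receives item $j$.

Revenue is at most expected welfare minus $\frac{25}{64}$ times this quantity. We combine the first sum with the welfare from the event that only bidder 1 is flat, which has probability $\frac{15}{64}$. The result is
\[
\tfrac{15}{64}\,\E\sum_j\Big[\big(\ell-\tfrac53\phi(b_j)\big)g_{1j}(\ft,b)+b_j\,g_{2j}(\ft,b)\Big].
\]
For $b_j=0,1,3$, the coefficient $\ell-\frac53\phi(b_j)$ equals $\frac1{36},1,\frac{143}{48}$. By feasibility, each bracket has mean at most $\frac14\cdot\frac1{36}+\frac5{12}\cdot1+\frac13\cdot3=\frac{205}{144}$. The second sum is treated in the same way. Altogether,
\[
\rev\le\frac{9\cdot204+30\cdot205+25\cdot(295+75)}{9216}\,m+\frac{25}{16}\gamma
=\frac{17236}{9216}\,m+\frac{25}{16}\gamma\le1.871m+2\gamma.
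\]

\subsubsection{The Low-Regret Auction}

Let $\kappa=10^{-3}$, and let $J(x)=\E_{a\sim\mu}[(a-x)^+]-(\ell-x)^+$. Then $J(0)=J(3)=0$, $J(1)=\frac14$, and $J(\ell)=\frac{19}{36}$. Let $\chi(x,x')$ be $1$, $\frac12$ or $0$ according as $x>x'$, $x=x'$ or $x<x'$.

A bidder who bids $a$ against $b$ tentatively receives item $j$ with probability $\chi(a_j,b_j)$. Her tentative payment is
\[
\sum_j\big[b_j\,\chi(a_j,b_j)+(\ell-b_j)^+\big],
\]
plus a surcharge $(1-\kappa)\sum_jJ(b_j)$ if $a\ne\ft$. If the total exceeds her reported value for the tentative allocation, her purchase is canceled: she gets nothing and pays nothing. This auction is feasible and IR.

A truthful flat bidder has utility zero, and her purchase is never canceled. Any other report gives her at most zero, because truthful bidding is optimal in second-price auctions and the surcharge is nonnegative. So she has no regret.

For a bidder of type $a\ne\ft$ who faces $b$, put
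\[
X_j=(a_j-b_j)^+-(\ell-b_j)^+-(1-\kappa)J(b_j),\qquad Y_j=(a_j-\ell)\,\chi(\ell,b_j).
\]
Her truthful utility is $(\sum_jX_j)^+$. No other non-flat report does better, since all of them face the same fees and the same item prices. Reporting $\ft$ gives her $\sum_jY_j$. So a cancellation requires $\sum_jX_j<0$, and positive regret requires $\sum_j(X_j-Y_j)<0$.

Condition on whether her rival is flat. The pairs $(X_j,Y_j)$ are then i.i.d.\ and bounded by an absolute constant, with
\[
\E[Y_j]=0,\qquad\E[X_j]=\kappa\,\E[J(b_j)]\in\big\{\tfrac5{48}\kappa,\ \tfrac{19}{36}\kappa\big\}.
\]
By Hoeffding's inequality, both events have probability $e^{-\Omega(m)}$. Regret never exceeds $3m$, so $\rgt_1+\rgt_2\le e^{-cm}$ for some $c>0$ and all large $m$.

The tentative allocation is efficient. The expected total tentative utility is at most $2\cdot\frac58\cdot\frac{19}{36}\kappa m<\kappa m$. Payments are $O(m)$, so cancellations cost $O(m)e^{-\Omega(m)}$ in expectation. The revenue is thus at least $(1.9109-0.001)m-o(1)$, which exceeds $1.909m$ for large $m$. \qed

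\subsection{Proof of Theorem~\ref{thm:comb}}\label{app:comb}

Suppose that two disjoint bundles contain $S$ and $M\setminus S'$, respectively, where $|S|=|S'|=\lfloor m/2\rfloor$. Then $S\subseteq S'$, and so $S=S'$. Hence both bidders have positive value for an allocation only if it is a split that both of them want. Note also that $\E[v_1(M)+v_2(M)]=4$.

\paragraph{The low-regret auction.} If both bidders report $\lo$, choose $\sigma_{\lo}$. If neither does, choose $\sigma_{\hi}$. If only bidder $i$ does, choose a uniformly random split from $\mathcal S_i$ when her rival reports $\fx$, and from $t\cap\mathcal S_i$ when her rival reports $\hi_t$. Charge $1$ for the report $\lo$ and $3$ for any other report. A truthful bidder always gets a split that she wants and has utility zero. So the auction is IR and has revenue $4$.

A report that costs $3$ is never profitable. If bidder $i$ of type $\fx$ reports $\lo$, she gets a split that she does not want. If she has type $\hi_s$ and reports $\lo$, her utility is $-1$ against $\lo$ and $-\frac14$ against $\fx$. Against $\hi_t$ it is
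\[
3\cdot\frac{|s\cap t\cap\mathcal S_i|}{D/4}-1.
\]
The fraction is an average of $D/4$ draws without replacement, with mean $\frac14$. It exceeds $\frac13$ with probability at most $\exp(-2\cdot\frac D4\cdot\frac1{144})=e^{-D/288}$. Both bidders have a $\hi$ type with probability $\frac1{16}$, and regret is at most $2$. Therefore $\rgt_i\le e^{-D/288}$.

\paragraph{The bound for $\gamma$-DSIC auctions.} Define the \emph{shortfall} at a profile as $v_1(M)+v_2(M)$ minus welfare. Then $4-\rev$ is the expected shortfall plus the expected total utility. Both are nonnegative at every profile.

Consider the profile at which bidder $i$ has type $\lo$ and her rival has type $\hi_t$. Let $\Lambda_i(t)$ be its shortfall. Let $G_i(t)$ be the value of bidder $i$'s lottery under her own type $\hi_t$, minus its value under $\lo$. We claim that
\begin{equation}\label{eq:GL}
G_i(t)\ge2-2\Lambda_i(t).
\end{equation}
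By linearity it suffices to check deterministic allocations.
\begin{itemize}
\item If both bidders have positive value, the allocation is a split in $t\cap\mathcal S_i$. Then $\Lambda_i=0$ and $G_i=2$.
\item If bidder $i$ has value zero, then $\Lambda_i\ge1$ and $G_i\ge0$.
\item If only bidder $i$ has positive value, then $\Lambda_i=3$ and $G_i\ge-1$.
\end{itemize}

Apply Lemma~\ref{lem:key} with $v_i=\hi_t$, $v_i'=\fx$ and $v_i^\circ=\lo$ for both bidders. Each of the two summands in the $W$ term is at most $3$. They cannot both be positive, since that would require a split in $t\cup\{\sigma_{\hi}\}$ that neither bidder's $\fx$ type wants. So the $W$ term is at most $3$. By IR and \eqref{eq:GL},
\[
U_1(\fx,\hi_t)+U_2(\hi_t,\fx)\ge1-2\Lambda_1(t)-2\Lambda_2(t)-4\gamma.
\]
Each of the two kinds of profiles with one $\lo$ and one $\hi$ type has probability $\frac18$. Each of the two kinds with one $\fx$ and one $\hi$ type has probability $\frac1{16}$. With $\bar\Lambda=\E_t[\Lambda_1(t)+\Lambda_2(t)]$, we conclude that
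\[
4-\rev\ge\tfrac18\bar\Lambda+\tfrac1{16}(1-2\bar\Lambda-4\gamma)=\tfrac1{16}-\tfrac\gamma4.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Lower bounds on $\eps^*$.} Apply Theorem~\ref{thm:repair} with $n=2$ and $\beta=\delta/6$. If $K$ cells suffice, then $\eps^*(\delta)\ge\beta^3/(2K)=\delta^3/(432K)$. Taking singletons as cells gives (c).

For (a), normalized additive valuations lie in the unit $\ell_1$ ball of $\R^m$, and $\max_S|v_i(S)-v_i'(S)|$ is at most their $\ell_1$ distance. By comparing volumes, a maximal $\beta/2$-separated subset of this ball has at most $(1+4/\beta)^m\le(5/\beta)^m$ points. Assigning each valuation to a nearest such point gives cells of diameter at most $\beta$. Hence $\eps^*(\delta)\ge(\beta/5)^{m+3}=(\delta/30)^{m+3}$.

For (b), put two valuations in the same cell if they have the same $\lfloor v_i(S)/\beta\rfloor$ for every $S$. A cell is determined by the indicator functions of the families $\{S:v_i(S)\ge k\beta\}$ for $1\le k\le1/\beta$, and these functions are monotone. By \citet{Hansel}, there are at most $3^{\binom m{\lfloor m/2\rfloor}}$ monotone Boolean functions of $m$ variables. So $\log K=O(2^m/(\delta\sqrt m))$, which gives the bound.

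\paragraph{Upper bounds on $\eps^*$.} Part (a) follows from Corollary~\ref{cor:fixed}.

For (b), divide the values in Setting~\ref{set:C} by $3$. By Theorem~\ref{thm:comb}, a $\delta$-repairable auction earns at most $\frac43-\frac1{48}+\frac54\delta<\frac43$. On the other hand, an auction with regret at most $e^{-D/288}$ earns $\frac43$.

For (c), let $d$ be the power of two with $K\le d<2K$. Take $K-1$ rows of the Sylvester--Hadamard matrix of order $d$, other than the all-ones row, and multiply them by $\frac12$. The uniform distribution on these vectors is a label distribution with $\rho=\frac14$, and distinct labels have $\|s-t\|^2=\frac12$. With it, Setting~\ref{set:A} has $K$ types per bidder and $d+1\le2K$ items.

Take $\mathcal A_\eta$ with $\eta=100\delta\le\frac18$, and divide values and payments by $5$. As in the proof of Corollary~\ref{cor:fixed}, this auction is not $\delta$-repairable and its regret is at most $20\delta$. Since $4\eta\le\frac12$, regret is positive only at the profiles $(\hi_t,\tp_t)$. These have total probability $1/(8(K-1))$. So the expected regret is at most $20\delta/(8(K-1))\le5\delta/K$. \qed

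\subsection{Proof of Theorem~\ref{thm:net}}\label{app:net}

Let $\eta=100\delta$ and $\xi=\delta^{(m-1)/2}$, so that $\xi<\delta/16$. In $\mathcal A_\eta$, each bidder pays her full reported value for her allocation, except that bidder 2 pays the fraction $\frac35$ at $(\hi,\tp)$. We build a network whose allocation probabilities and payment fractions are within $\xi$ of those of $\mathcal A_\eta$ everywhere on $V$.

This suffices. For normalized valuations, each payment then changes by at most $2\xi$, each utility by at most $3\xi$, and each regret by at most $6\xi$. The revenue is at least $\OPT+15\delta/8-4\xi>\OPT+13\delta/8$, so the network is not $\delta$-repairable. Its expected regret is at most $(C_0\delta)^{(m-1)/2}+6\xi\le(2C_0\delta)^{(m-1)/2}$.

The first layer can undo the scaling by $5$, so we use the units of Setting~\ref{set:A}. Write $b_{ij}$ for the bid of bidder $i$ on item $j$.

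\paragraph{The lottery.} When bidder 2 bids $\tp_t$, we have $t_j=5-d\,b_{2j}$. So the $j$th coordinate $y$ of $y_t$ is an affine function of $b_{2j}$. It lies in $[0.01,0.99]$, because $|t_j|\le0.48$ and $\eta\le\frac18$. On this interval, the power series of $\log\frac y{1-y}$ in $2y-1$ converges geometrically. Hence a polynomial in $b_{2j}$ of degree $k=O(\log(1/\xi))$ approximates it within $\xi/4$.

On a compact interval, every polynomial of degree at most $k$ is a uniform limit of linear combinations of $k+1$ tanh nodes \citep[see][]{Pinkus}. Indeed, choose $x_0$ at which neither tanh nor any of its derivatives vanishes. For $0\le r\le k$,
\[
h^{-r}\sum_{i=0}^r(-1)^{r-i}\binom ri\tanh(x_0+ihx)\ \longrightarrow\ x^r\tanh^{(r)}(x_0)\qquad\text{as }h\to0,
\]
uniformly for bounded $x$, and all these sums use the same $k+1$ nodes. We thus obtain a bounded function $\psi$, computed by $k+1$ nodes, such that $\psi(b_{2j})$ is within $\xi/2$ of $\log\frac y{1-y}$ whenever bidder 2 bids a $\tp$ type.

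\paragraph{The scores.} Let $I_{\lo,\bs}$, $I_{\hi,\bs}$ and $I_{\hi,\tp}$ be the indicators of the corresponding kinds of profiles, and let $\Gamma$ be large. For regular item $j$, the scores of bidder 1, bidder 2 and the dummy are
\[
\psi(b_{2j})+\Gamma\,(I_{\lo,\bs}-I_{\hi,\bs}-I_{\hi,\tp}),\qquad0,\qquad-\Gamma.
\]
For item $0$ they are $\Gamma,0,0$. The input to the payment sigmoid is $\Gamma$ for bidder 1, and $\Gamma+(\log\frac32-\Gamma)\,I_{\hi,\tp}$ for bidder 2. The function $\psi$ is bounded and the sigmoid is $\frac14$-Lipschitz. So for large $\Gamma$, all outputs are within $\xi/2$ of their targets.

\paragraph{The indicators.} On $V$, the affine functions $b_{10}/\alpha-1$ and $\frac12(\sum_{j\ge1}b_{2j}-3)$ take only the values $0$ and $1$. They indicate a $\hi$ bid and a $\tp$ bid, respectively. Each of the three indicators is a conjunction of these two bits or their negations, and is therefore a threshold of an affine function with margin $\frac12$. One sufficiently steep tanh node approximates it uniformly on $V$ to any accuracy. With $\Gamma$ fixed, choose the steepness so that the outputs move by less than $\xi/2$.

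The network has $d(k+1)+O(1)=O(m^2\log(1/\delta))$ hidden nodes. \qed

\end{document}
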